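# Random Feature Maps for All Dot Product Kernels on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Kar and Karnick (2012) built random features for dot product kernels with non-negative Maclaurin expansions. They left open the larger class that arises in finite dimensions, where only the Gegenbauer expansion is non-negative. We settle this problem. Every normalized continuous positive definite dot product kernel on the unit sphere of $\mathbb R^d$ has unbiased random features with variance at most $3$, and a feature of degree $\ell$ can be evaluated in time polynomial in $d$ and $\log\ell$. These features approximate the kernel uniformly, in a dimension that is optimal in the worst case up to a factor $\log(1/\epsilon)$. In time polynomial in $d$ and the degree, we also obtain a Johnson–Lindenstrauss map on the whole feature space, and bounded variance features for all bi-invariant kernels on the classical compact groups.

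## 1 Introduction

A kernel machine pays for every support vector each time it makes a prediction. An explicit map $\mathbf Z$ with $\langle \mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle\approx K(\mathbf x,\mathbf y)$ removes this cost, since one can then train and evaluate a linear model. The Johnson–Lindenstrauss lemma guarantees that low dimensional maps of this kind exist. It does not give an efficient algorithm, because the random projection acts on a feature space that is too large to write down.

For translation invariant kernels, Bochner's theorem supplies the algorithm. The kernel is a mixture of plane waves, and a plane wave has modulus one and is cheap to evaluate at any frequency and in any dimension.

On the sphere, the corresponding theorem is due to Schoenberg (1942). The rotation invariant kernels are the dot product kernels $f(\langle\mathbf x,\mathbf y\rangle)$, and the positive definite ones are the mixtures of Gegenbauer polynomials. An unbiased feature for one such polynomial must be a random spherical harmonic. Here the two requirements appear to conflict. The familiar harmonics are cheap, but they concentrate on tiny sets and so have enormous variance. A generic harmonic has small variance but exponentially many coefficients. We construct random harmonics that are cheap and have small variance.

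## 2 Related Work

Rahimi and Recht (2007) introduced random Fourier features. Kar and Karnick (2012) treated $f(t)=\sum a_nt^n$ with $a_n\ge0$ by multiplying random linear forms. Their construction was accelerated by Pham and Pagh (2013), and its variance was reduced with complex weights by Wacker et al. (2022). Ahle et al. (2020) removed the exponential dependence on the degree by sketching recursively. All of these dot product constructions need non-negative Maclaurin coefficients.

In their Section 3.1, Kar and Karnick observe that the negative coefficients of Gegenbauer polynomials block this approach. They note that the Johnson–Lindenstrauss lemma nevertheless predicts good embeddings, and they pose the challenge of making them explicit, uniform and efficient.

The closest subsequent work uses a Gegenbauer polynomial centred at a random pole as the feature. This appears in Le et al. (2014), in the simulation method of Alegría et al. (2020), and in Han et al. (2022), who prove spectral guarantees. Azangulov et al. (2024) give the analogous construction on compact groups. For fixed $d\ge4$, the fourth moment of the normalized degree $\ell$ feature has order $\ell^{d-3}$ (Sogge, 1986). Likewise, the feature count of Han et al. scales with the dimensions of the spaces of spherical harmonics. We know of no earlier unbiased construction whose cost and variance are both polynomial in $d$ and $\ell$.

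### 2.1 Our Contribution

Let $f$ be any continuous positive definite function on $S^{d-1}$ with $f(1)=1$.

1. **Features (Theorem 9, the main result).** There is a random function $F$ with $\mathbb E F(\mathbf x)\overline{F(\mathbf y)}=f(\langle\mathbf x,\mathbf y\rangle)$ and $\mathbb E|F(\mathbf x)|^4\le3$. A feature of degree $\ell$ is evaluated to accuracy $\eta$ in expected time $d^4\,\mathrm{polylog}(d\ell/\eta)$.
2. **Uniform approximation (Theorem 10).** If the degrees above $L$ have total weight at most $\epsilon$, then $O(\epsilon^{-2}d\log(L/\epsilon))$ features give error $O(\epsilon)$ on the whole sphere. This is the rate that Rahimi and Recht obtain in Euclidean space.
3. **Relative error (Theorem 12).** For kernels of degree $L$, a Johnson–Lindenstrauss map on the entire feature space can be applied in time polynomial in $d$, $L$ and the target dimension.
4. **Groups (Theorem 14).** The moment bounds in item 1 also hold for bi-invariant kernels on the classical compact groups, at a cost polynomial in the matrix size and the degree.

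The results are theoretical, and the cost of a feature is a higher power of $d$ than for Fourier features. As in that setting, we assume that the spectral distribution of the kernel can be sampled. Arithmetic, comparisons, complex exponentials and logarithms, and uniform random draws have unit cost. Rounding is done by bisection.

Throughout, $C,c>0$ are absolute constants that may change between occurrences. Complex inner products are linear in their first argument, and $\mathbf e_0,\mathbf e_1,\dots$ denote orthonormal basis vectors.

## 3 A Characterization of Dot Product Kernels in Finite Dimensions

Let $d\ge2$. Write $P^d_\ell$ for the Gegenbauer polynomial of degree $\ell$ for $S^{d-1}$, normalized by $P^d_\ell(1)=1$. Write $h^d_\ell$ for the dimension of the space of spherical harmonics of degree $\ell$. One coordinate of a uniform point of $S^{d-1}$ has density
$$\mu_d(t)=\mu_d(0)(1-t^2)^{(d-3)/2},\qquad \mu_d(0)\le\sqrt d .$$
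We use the following known results. Parts 2–4 can be found in Atkinson and Han (2012).

**Fact 1.**

1. *(Schoenberg, 1942.) A continuous $f$ is positive definite on $S^{d-1}$ iff $f=\sum_\ell c_\ell P^d_\ell$ with $c_\ell\ge0$ and $\sum c_\ell<\infty$.*
2. *(Laplace's integral.) $P^d_\ell(t)=\mathbb E\,(t+iu\sqrt{1-t^2})^\ell$, where $u$ is a coordinate of a uniform point of $S^{d-2}$. In particular $|P^d_\ell|\le1$ on $[-1,1]$.*
3. *The polynomials $\sqrt{h^d_\ell}\,P^d_\ell$ are orthonormal for $\mu_d$. For $d\ge3$ we have $h^d_\ell=\sum_{m\le\ell}h^{d-1}_m\le2(\ell+1)^{d-2}$.*
4. *(Addition theorem.) For $d\ge3$,*
$$P^d_\ell(\cos\theta\cos\theta'+u\sin\theta\sin\theta')=\sum_{m=0}^{\ell}\frac{h^{d-1}_m}{h^d_\ell}A^d_{\ell m}(\theta)A^d_{\ell m}(\theta')P^{d-1}_m(u),$$
*where*
$$A^d_{\ell m}(\theta)=\sqrt{h^{d+2m}_{\ell-m}\,\mu_{d+2m}(0)/\mu_d(0)}\;\sin^m\theta\;P^{d+2m}_{\ell-m}(\cos\theta).$$
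5. *(Nevai et al., 1994, Theorem 1, with both Jacobi parameters equal to $(d-3)/2$.) For $d\ge3$ and all $\ell$, we have $h^d_\ell P^d_\ell(t)^2\mu_d(t)\sqrt{1-t^2}\le Cd$ on $[-1,1]$.*

Our starting point is a geometric reading of Laplace's integral. In even dimensions, Gegenbauer coefficients become Maclaurin coefficients once the input space is given a random complex structure.

**Theorem 2.** *Let $d=2n$, identify $\mathbb R^d$ with $\mathbb C^n$, and let $U$ be a Haar random matrix in $O(d)$. Then for unit vectors $\mathbf x,\mathbf y$,*
$$P^d_\ell(\langle\mathbf x,\mathbf y\rangle)=\mathbb E\,\langle U\mathbf x,U\mathbf y\rangle_{\mathbb C}^{\,\ell}.$$
*Hence a continuous $f$ is positive definite on $S^{d-1}$ iff $f(\langle\mathbf x,\mathbf y\rangle)=\mathbb E\,g(\langle U\mathbf x,U\mathbf y\rangle_{\mathbb C})$ for a power series $g$ with non-negative summable coefficients.*

*Proof.* Write $\mathbf y=t\mathbf x+\sqrt{1-t^2}\,\mathbf x^\perp$, where $\mathbf x^\perp$ is a unit vector orthogonal to $\mathbf x$. Given $\mathbf z=U\mathbf x$, the vector $U\mathbf x^\perp$ is uniform on the unit sphere of the real orthogonal complement of $\mathbf z$. This complement contains $i\mathbf z$. Thus $\langle\mathbf z,U\mathbf x^\perp\rangle_{\mathbb C}=iu$, with $u$ distributed as in Fact 1.2. The two claims follow from Facts 1.2 and 1.1. □

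### 3.1 Odd dimensions

An odd dimensional space has no complex structure. We will remove one coordinate by sampling a single term of the addition theorem, about a random pole. The next lemma shows that this increases the fourth moment only mildly. The case $d=3$ is due to Sogge and Zelditch (2011).

**Lemma 3.** *Let $d\ge3$. Draw $\cos\theta$ from $\mu_d$, and independently draw $m\in\{0,\dots,\ell\}$ with probability $h^{d-1}_m/h^d_\ell$. Then*
$$\mathbb E\,A^d_{\ell m}(\theta)^4\le Cd^{3/2}\log(\ell+2).$$

*Proof.* Put $\theta'=\theta$ in the addition theorem and apply Parseval's identity in $u\sim\mu_{d-1}$. With $t=\cos\theta$, this gives
$$\mathbb E\,A^d_{\ell m}(\theta)^4=h^d_\ell\,\mathbb E\,P^d_\ell(\tau)^2,\qquad \tau=t^2+(1-t^2)u .$$
The density of $\tau$ is
$$\int_{2t^2<1+\tau}\mu_d(t)\,\mu_{d-1}\Big(\frac{\tau-t^2}{1-t^2}\Big)\frac{dt}{1-t^2}
=\frac{\mu_d(\tau)\,\mu_{d-1}(0)}{\sqrt{2(1-\tau)}}\int_{-1}^1\frac{(1-v^2)^{(d-4)/2}\,dv}{\big(1-\frac{1+\tau}2v^2\big)^{(d-3)/2}},$$
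where we substituted $t=v\sqrt{(1+\tau)/2}$. The last integrand is at most $(1-v^2)^{-1/2}$, so that integral is at most $\pi$. Writing $\tau=\cos\gamma$, we obtain
$$\mathbb E\,A^d_{\ell m}(\theta)^4\le C\sqrt d\int_0^\pi\frac{h^d_\ell P^d_\ell(\cos\gamma)^2\mu_d(\cos\gamma)\sin\gamma}{\gamma}\,d\gamma .$$
For $\gamma\ge1/(\ell+1)$, bound the numerator by $Cd$ using Fact 1.5. For smaller $\gamma$, bound it by $2\sqrt d\,((\ell+1)\gamma)^{d-2}$ using Facts 1.2 and 1.3. The two parts of the integral are at most $Cd\log(\ell+2)$ and $2\sqrt d$. □

### 3.2 Examples

The class in Fact 1.1 contains all the kernels of Kar and Karnick, restricted to the sphere. It also contains the heat and Matérn kernels of the sphere, which are defined through their Gegenbauer coefficients. Many of its members have no non-negative Maclaurin expansion. Examples are $P^d_\ell$ for $\ell\ge2$, and every non-zero kernel that vanishes beyond some angle less than $\pi$.

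Very little smoothness is needed to control the degree. For $d\ge3$ and $f(1)=1$,
$$\sum_{\ell\ge L}c_\ell\le10\Big(1-f\big(\sqrt{1-1/L}\big)\Big).\tag{1}$$
Indeed, $u^2\le1/2$ with probability at least $1/2$ in Fact 1.2. Hence $P^d_\ell(\sqrt{1-1/L})\le\frac12+\frac12e^{-1/4}<0.9$ for every $\ell\ge L$.

## 4 Random Feature Maps

A *sketch* of a complex Hilbert space $\mathcal H$ is a linear map $S$ from $\mathcal H$ to complex random variables with $\mathbb E|Sv|^2=\|v\|^2$. We also require *phase invariance*: $S$ and $e^{i\alpha}S$ have the same law for every real $\alpha$. By polarization, $\mathbb E\,Sv\,\overline{Sw}=\langle v,w\rangle$. The tensor product of independent sketches is again a sketch.

Call $S$ *$\kappa$-flat* on a closed subspace $\mathcal V$ if $\mathbb E|Sv|^4\le\kappa\|v\|^4$ for all $v\in\mathcal V$. In that case
$$\mathbb E\|(S\otimes I)v\|^4\le\kappa\|v\|^4\qquad(v\in\mathcal V\otimes\mathcal H')\tag{2}$$
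for every Hilbert space $\mathcal H'$. To see this, write $v=\sum v_j\otimes\mathbf e_j$ and apply the triangle inequality in $L_2$ to $\sum|Sv_j|^2$.

For independent phase invariant random vectors $u_b$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_bu_b\Big\|^4\le\sum_b\mathbb E\|u_b\|^4+2\sum_{b\ne b'}\mathbb E\|u_b\|^2\,\mathbb E\|u_{b'}\|^2.\tag{3}$$

Multiplying $n$ sketches can raise the fourth moment to $\kappa^n$. The following variant of the recursive sketch of Ahle et al. (2020) avoids this.

**Lemma 4.** *Given sketches $S_j$ of $\mathcal H_j$ for $1\le j\le n$, and $\kappa\ge2$, one can construct a sketch $S$ of $\bigotimes\mathcal H_j$ with the following properties.*

1. *Whenever each $S_j$ is $\kappa$-flat on $\mathcal V_j$, the sketch $S$ is $3\kappa$-flat on $\bigotimes\mathcal V_j$.*
2. *Evaluating $S$ on a product vector takes $k=O(\kappa^2n)$ evaluations of copies of each $S_j$, and $O(nk\log k)$ further operations.*

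*Proof.* Let $k$ be the least power of two with $k\ge\kappa^2n$. Let $H$ be the orthogonal $k\times k$ Hadamard matrix, and take independent copies $S_{j,b}$ of $S_j$ for $b\le k$. Define
$$y^0_a=v/\sqrt k,\qquad y^j_a=\sum_bH_{ab}\,(S_{j,b}\otimes I)\,y^{j-1}_b,\qquad Sv=\sqrt k\,y^n_1 .$$
Step $j$ consumes the $j$th tensor factor. If $v$ is a product vector, each $y^j_a$ is a scalar multiple of the product of the remaining factors. Storing only these scalars gives the stated cost.

Put $N_j=\sum_a\|y^j_a\|^2$. Since $H$ is orthogonal, $N_j=\sum_b\|(S_{j,b}\otimes I)y^{j-1}_b\|^2$. Let $\mathbb E_j$ denote expectation over step $j$ alone. Then $\mathbb E_jN_j=N_{j-1}$ and $\mathbb E_j\|y^j_a\|^2=N_{j-1}/k$. Thus $S$ is a sketch, and $\mathbb EN_j^2$ is non-decreasing in $j$.

For $v\in\bigotimes\mathcal V_j$, inequalities (2) and (3) give
$$\mathbb E_j\|y^j_a\|^4\le\kappa N_{j-1}^2/k^2,\qquad \mathbb E_jN_j^2\le N_{j-1}^2+\kappa\sum_b\|y^{j-1}_b\|^4 .$$
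The first bound implies $\mathbb E\|y^j_a\|^4\le\kappa\,\mathbb EN_j^2/k^2$, which also holds for $j=0$. Substituting in the second gives $\mathbb EN_j^2\le(1+\kappa^2/k)\,\mathbb EN_{j-1}^2$. Therefore $\mathbb E|Sv|^4\le\kappa\,\mathbb EN_n^2\le e\kappa\|v\|^4$. □

Applying Lemma 4 to $\ell$ complex Gaussian linear forms, and then using Theorem 2, already gives features of cost $\mathrm{poly}(d,\ell)$ in even dimensions. To reach $\log\ell$, we will instead use one tensor factor per coordinate, and represent each factor by a localized function.

For $k\in\{1,2\}$, draw $\mathbf a$ uniformly from $[0,1)^k$. Independently, draw a polynomial $Q$ of degree at most two in $k$ variables, with independent uniform coefficients in $[0,1)$. The *grid sketch* is
$$Gg=\sum_{\mathbf p\in\mathbb Z^k}e^{2\pi iQ(\mathbf p)}\,g(\mathbf p+\mathbf a).$$

**Lemma 5.** *$G$ is a sketch of $L_2(\mathbb R^k)$. If $g$ takes values in a Hilbert space and $\sum_{\mathbf p}\|g(\mathbf p+\mathbf a)\|^2\le\Lambda\|g\|_{L_2}^2$ for all $\mathbf a$, then $\mathbb E\|Gg\|^4\le2\Lambda\|g\|_{L_2}^4$.*

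*Proof.* The phases at distinct lattice points are orthonormal, so averaging over $\mathbf a$ gives the isometry. The constant term of $Q$ gives phase invariance.

A term of the fourth moment survives the average over $Q$ only if
$$\mathbf p_1+\mathbf p_3=\mathbf p_2+\mathbf p_4,\qquad \mathbf p_1\mathbf p_1^\top+\mathbf p_3\mathbf p_3^\top=\mathbf p_2\mathbf p_2^\top+\mathbf p_4\mathbf p_4^\top .$$
These equations force $\mathbf p_1-\mathbf p_3=\pm(\mathbf p_2-\mathbf p_4)$, and so $\{\mathbf p_1,\mathbf p_3\}=\{\mathbf p_2,\mathbf p_4\}$. Hence
$$\mathbb E\|Gg\|^4\le2\,\mathbb E_{\mathbf a}\Big(\sum_{\mathbf p}\|g(\mathbf p+\mathbf a)\|^2\Big)^2\le2\Lambda\|g\|_{L_2}^4 .\qquad\square$$

To *evaluate a random function $F$ to accuracy $\eta$* means to compute, from $\mathbf x$ and the random choices that define $F$, a number $\tilde F(\mathbf x)$ with $\mathbb E|\tilde F(\mathbf x)-F(\mathbf x)|^2\le\eta^2$. For $0<\eta<1$, put
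$$B=\log\big(d(\ell+2)/\eta\big).$$

**Lemma 6.** *Let $d=2n$. There is a phase invariant random function $\Phi$ on the unit sphere of $\mathbb C^n$, specified by $O(n^2)$ uniform draws, such that*
$$\mathbb E\,\Phi(\mathbf z)\overline{\Phi(\mathbf z')}=\langle\mathbf z,\mathbf z'\rangle_{\mathbb C}^{\,\ell},\qquad\mathbb E|\Phi(\mathbf z)|^4\le C .$$
*It can be evaluated to accuracy $\eta$ in $O(n^2B^{5/2}/|z_n|)$ operations.*

*Proof.* If $n=1$ or $\ell=0$, take a uniform phase times $z_1^\ell$. Assume from now on that $n\ge2$ and $\ell\ge1$.

*Step 1: one coordinate.* Let $\mathcal E$ be the Hilbert space with basis $\mathbf e_0,\mathbf e_1,\dots$. We use the coherent states (Bargmann, 1961)
$$\varphi_\zeta=e^{-|\zeta|^2/2}\sum_j\frac{\zeta^j}{\sqrt{j!}}\,\mathbf e_j,\qquad \langle\varphi_\zeta,\varphi_w\rangle=e^{\zeta\bar w-|\zeta|^2/2-|w|^2/2}.$$
This inner product has modulus $e^{-|\zeta-w|^2/2}$. The map $(Vv)(w)=\pi^{-1/2}\langle v,\varphi_w\rangle$ is an isometry from $\mathcal E$ into $L_2(\mathbb C)$, because the functions $V\mathbf e_j$ are orthonormal. Bounding the Gram matrix of the vectors $\varphi_{\mathbf p+\mathbf a}$ by its absolute row sums gives
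$$\sum_{\mathbf p\in\mathbb Z^2}|Vv(\mathbf p+\mathbf a)|^2\le\frac{\|v\|^2}{\pi}\sum_{\mathbf p\in\mathbb Z^2}e^{-|\mathbf p|^2/2}\le3\|v\|^2 .$$
So the planar grid sketch is $6$-flat on $V\mathcal E$. Lemma 4 gives a sketch $S$ of $L_2(\mathbb C^{n-1})$ that is $18$-flat on $(V\mathcal E)^{\otimes(n-1)}$.

*Step 2: the feature.* For a multi-index $\alpha$, write $\mathbf e_\alpha=\bigotimes_j\mathbf e_{\alpha_j}$. Let $\mathcal F_k\subset\mathcal E^{\otimes n}$ be the span of the $\mathbf e_\alpha$ with $|\alpha|=k$, and put
$$\psi_k(\mathbf z)=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\;\mathbf z^\alpha\mathbf e_\alpha .$$
Then $\langle\psi_k(\mathbf z),\psi_k(\mathbf z')\rangle=\langle\mathbf z,\mathbf z'\rangle_{\mathbb C}^k$.

We treat the last coordinate differently, using only real coherent states. For $v\in\mathcal E^{\otimes n}$, $\mathbf w\in\mathbb C^{n-1}$ and $r>0$, define
$$(\mathcal Tv)(\mathbf w,r)=\pi^{-(n-1)/2}\sqrt{2r}\,\langle v,\varphi_{w_1}\otimes\dots\otimes\varphi_{w_{n-1}}\otimes\varphi_r\rangle ,$$
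and set $\mathcal Tv=0$ for $r\le0$.

If $v=\sum_jv_j\otimes\mathbf e_j$ lies in $\mathcal F_k$, then the $v_j$ have different degrees and so are orthogonal. Therefore
$$\|\mathcal Tv(\cdot,r)\|^2=\sum_j\|v_j\|^2\,\frac{2r^{2j+1}e^{-r^2}}{j!}.$$
Each fraction is a probability density on $r>0$, so $\mathcal T$ is an isometry on each $\mathcal F_k$. Each of these densities is unimodal and, by Stirling's formula, bounded by an absolute constant. Its sum over any translate of $\mathbb Z$ is therefore at most $C$.

Let $G$ be an independent grid sketch in the variable $r$, and define
$$\Phi(\mathbf z)=(S\otimes G)\,\mathcal T\psi_\ell(\mathbf z).$$
This has the required covariance. The random vector $(I\otimes G)\mathcal T\psi_\ell(\mathbf z)$ lies in $(V\mathcal E)^{\otimes(n-1)}$, and by Lemma 5 its norm has fourth moment at most $C$. Flatness of $S$ now gives $\mathbb E|\Phi(\mathbf z)|^4\le C$.

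*Step 3: approximation by product functions.* Since $S\otimes G$ is a sketch of all of $L_2(\mathbb C^{n-1}\times\mathbb R)$, it suffices to evaluate it on a function within distance $\eta$ of $\mathcal T\psi_\ell(\mathbf z)$.

Let $p_k=e^{-\ell}\ell^k/k!$ and $\zeta_j(t)=e^{it}\sqrt\ell\,z_j$. Expanding the coherent states gives the standard identity
$$E_t:=\bigotimes_{j=1}^n\varphi_{\zeta_j(t)}=\sum_ke^{ikt}\sqrt{p_k}\,\psi_k(\mathbf z).$$
Fix a large constant $C_0$ and put $M=\lceil C_0B\sqrt\ell\rceil$. Summing over the $M$ multiples $t$ of $2\pi/M$ in $[0,2\pi)$, we get
$$\psi':=\frac1{M\sqrt{p_\ell}}\sum_te^{-i\ell t}E_t=\sum_{k\equiv\ell\ (\mathrm{mod}\ M)}\sqrt{p_k/p_\ell}\;\psi_k(\mathbf z).$$
We have $p_\ell\ge c/\sqrt\ell$. For $j=|k-\ell|\ge\sqrt\ell$, the Poisson tail bound gives $p_k\le e^{-j^2/(2(\ell+j))}\le e^{-j/(4\sqrt\ell)}$. Each $\mathcal T\psi_k(\mathbf z)$ has norm one, so
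$$\|\mathcal T\psi'-\mathcal T\psi_\ell(\mathbf z)\|\le\sum_{|k-\ell|\ge M}\sqrt{p_k/p_\ell}\le C\ell\,e^{-M/(8\sqrt\ell)}\le\eta/2 .$$

Each $\mathcal TE_t$ is a product of explicit functions of one variable. Their moduli are $\pi^{-1/2}e^{-|w_j-\zeta_j(t)|^2/2}$ for $j<n$, and $\sqrt{2r}\,e^{-|r-\zeta_n(t)|^2/2}$ for the last factor. Set each factor to zero at distances greater than $R=\sqrt{C_0B}$ from its centre $\zeta_j(t)$. The squared $L_2$ error in $\mathcal TE_t$ is at most $Cn\sqrt\ell\,e^{-R^2/2}$. The squared error in $\mathcal T\psi'$ is therefore at most $Cn\ell\,e^{-R^2/2}\le\eta^2/4$.

*Step 4: cost.* After truncation, the last factor vanishes unless $\zeta_n(t)$ is within distance $R$ of the positive real axis. This confines $t$ to an explicit arc of length $O(R/(\sqrt\ell\,|z_n|))$. Thus only $O(B^{3/2}/|z_n|)$ of the $M$ terms survive. By Lemma 4, each needs $O(n^2)$ grid sums of $O(B)$ terms, and $O(n^2\log n)$ further operations. □

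In odd dimensions we must also evaluate $A^d_{\ell m}$, for which the usual recurrence takes up to $\ell$ steps. We use an oscillatory integral instead.

**Lemma 7.** *Let $I$ be a product of integer powers of at most four complex polynomials of degree at most one, with $|I|\le1$ on $[-1,1]$. For an integer $b\ge1$, the integral $\int_{-1}^1I$ can be computed to within $O(b2^{-b})$ in $\mathrm{poly}(b)$ operations, whatever the exponents.*

*Proof.* We may assume that $I$ is not constant. The rational function $J=I'/I$ has at most four poles and three zeros, which can be found by radicals. Call an interval *good* if its centre is at least eight half-lengths away from all these points.

Starting with $[-1,1]$, repeatedly bisect the intervals that are not good. There are $O(1)$ of them at each level. After $b$ levels, discard those that remain, at a cost of $O(2^{-b})$ in the integral. This leaves $O(b)$ good intervals.

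Rescale a good interval to $[-1,1]$, and keep the names $I$ and $J=I'/I$ in the new variable. Put $\rho=|J(0)|$. On the disc $|t|\le4$, both functions are analytic, and factoring $J$ shows that $2^{-7}\rho\le|J|\le2^7\rho$.

If $\rho\le2^8b$, then $|I|\le e^{O(b)}$ on this disc. So $O(b)$ terms of the Taylor series of $I$ give error $2^{-b}$ on $[-1,1]$. The coefficients are found from $I'=JI$.

If $\rho>2^8b$, put $g_0=1$ and $g_{j+1}=-(g_j/J)'$. Integration by parts gives
$$\int_{-1}^1I=\sum_{j<b}\big[g_jI/J\big]_{-1}^1+\int_{-1}^1g_bI .$$
By induction and Cauchy's estimate, $|g_j|\le2^{-j}$ on $|t|\le4-j/b$ for $j\le b$. The last integral is thus $O(2^{-b})$. The boundary terms are computed from $I(\pm1)$ and the first $b$ Taylor coefficients of $1/J$ at $\pm1$. □

**Lemma 8.** *Let $d$ be odd and $\cos\theta\sim\mu_d$. Then $A^d_{\ell m}(\theta)$ can be computed to within $\eta$ in $O(d+B^C)$ expected operations.*

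*Proof.* Write $d=2\nu+3$, $p=\ell+\nu$ and $q=m+\nu$. The definition in Fact 1.4 gives
$$A^d_{\ell m}(\theta)=\frac{A^3_{pq}(\theta)}{\sqrt{2\mu_d(0)}\,\sin^\nu\theta}.$$
Let $\alpha=\cos(\theta/2)$ and $\beta=\sin(\theta/2)$. The classical expression of an associated Legendre function as a matrix coefficient of $SU(2)$ (Vilenkin, 1968, Chapter III) reads
$$A^3_{pq}(\theta)=\sqrt{(2p+1)\frac{\binom{2p}{p+q}}{\binom{2p}{p}}}\oint_{|u|=1}\frac{(\alpha u+\beta)^{p+q}(\alpha-\beta u)^{p-q}}{u^{p}}\,\frac{du}{2\pi iu}.$$
On the unit circle, $|\alpha u+\beta|^2+|\alpha-\beta u|^2=2$. By the binomial theorem and $4^p\le(2p+1)\binom{2p}p$, the prefactor times the first fraction has modulus at most $2p+1$.

Parametrize the two halves of the circle by $u=\pm(1+it)/(1-it)$ with $t\in[-1,1]$. After division by $2p+1$, both integrals have the form required by Lemma 7. Stirling's series gives the prefactor to relative accuracy $2^{-b}$ in $\mathrm{poly}(b)$ operations.

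It suffices to take $b=O(B+\nu\log(1/\sin\theta))$. Since $\mathbb E\sin^{-2\nu}\theta=2\mu_d(0)\le2\sqrt d$, every fixed moment of $b$ is polynomial in $B$. □

---

**Algorithm 1** Random Schoenberg Features

**Require:** A dimension $d\ge2$ and a degree $\ell\ge0$.

**Ensure:** A random function $F$ with covariance $P^d_\ell(\langle\mathbf x,\mathbf y\rangle)$.

1. Draw a Haar random $U\in O(d)$.
2. If $d$ is even, draw $\Phi$ from Lemma 6. Put $F_0(\mathbf x)=\Phi(U\mathbf x)$ and $\kappa=\lceil C\rceil$.
3. If $d$ is odd, draw $m$ with probability $h^{d-1}_m/h^d_\ell$, and run this algorithm on $(d-1,m)$ to obtain $F'$. Writing $U\mathbf x=(\cos\theta,\mathbf x'\sin\theta)$, put $F_0(\mathbf x)=A^d_{\ell m}(\theta)F'(\mathbf x')$ and $\kappa=\lceil Cd^{3/2}\log(\ell+2)\rceil$.
4. Output $\kappa^{-1/2}$ times the sum of $\kappa$ independent copies of $F_0$.

---

**Theorem 9.** *For every $d\ge2$ and $\ell\ge0$, Algorithm 1 samples in $\mathrm{poly}(d,\log(\ell+2))$ operations a random function $F$ such that, for all $\mathbf x,\mathbf y\in S^{d-1}$,*
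$$\mathbb E\,F(\mathbf x)\overline{F(\mathbf y)}=P^d_\ell(\langle\mathbf x,\mathbf y\rangle),\qquad\mathbb E|F(\mathbf x)|^4\le3 .$$
*At every $\mathbf x$, it can be evaluated to accuracy $\eta$ in $O((dB)^{5/2})$ expected operations for even $d$, and in $O(d^4B^C)$ for odd $d$.*

*Consequently, let $f=\sum c_\ell P^d_\ell$ be positive definite with $f(1)=1$, and first draw $\ell$ with probability $c_\ell$. Then $F(\mathbf x)\overline{F(\mathbf y)}$ is an unbiased estimate of $f(\langle\mathbf x,\mathbf y\rangle)$ with variance at most $3$.*

*Proof.* For even $d$, Theorem 2 and Lemma 6 show that $F_0$ has the right covariance and fourth moment at most $\kappa$. For odd $d$, the same follows from the even case, the addition theorem and Lemma 3. In both cases $F_0$ is phase invariant. Step 4 therefore preserves the covariance, and (3) bounds the fourth moment by $\kappa^{-2}(\kappa\cdot\kappa+2\kappa^2)=3$.

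The matrix $U$ is sampled by Gram–Schmidt. The index $m$ is sampled by bisection on its distribution function $h^d_m/h^d_\ell$, each value of which costs $O(d)$ operations.

Evaluate all ingredients to accuracy $\eta'=\eta/(3\sqrt\kappa)$, which changes $B$ only by a constant factor. Each copy of $F_0$ then has $L_2$ error at most $3\eta'$. For odd $d$, this follows from $\mathbb EA^2=1$ and
$$\tilde A\tilde F'-AF'=A(\tilde F'-F')+(\tilde A-A)\tilde F' .$$
So $F$ has error at most $\eta$.

For even $d=2n\ge4$, the point $\mathbf z=U\mathbf x$ is uniform. Hence $|z_n|^2$ has the $\mathrm{Beta}(1,n-1)$ law and $\mathbb E|z_n|^{-1}=O(\sqrt n)$, and Lemma 6 gives the stated cost. The case $d=2$ is immediate. For odd $d$, we pay the even cost and that of Lemma 8 for each of the $\kappa=O(d^{3/2}B)$ copies. □

### 4.1 Uniform Approximation

A fourth moment bound is enough for exponential concentration, once the features are clipped. Let $f=\sum c_\ell P^d_\ell$ be positive definite with $f(1)=1$. Fix $0<\epsilon<1/2$ and $L\ge1$ with $\sum_{\ell>L}c_\ell\le\epsilon$. Let $T=O(d^4\log^C(dL/\epsilon))$ bound the expected evaluation cost in Theorem 9 for $\ell\le L$ and $\eta=\epsilon$.

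Round the coordinates of $\mathbf x$ to multiples of $\epsilon/(L\sqrt d)$ and normalize, to obtain $\hat{\mathbf x}$. Define a feature $Y$ as follows.

- Draw $\ell$ with probability $c_\ell$. If $\ell>L$, put $Y=0$.
- Otherwise draw $F$ by Algorithm 1. Let $Y(\mathbf x)$ be the projection of $\tilde F(\hat{\mathbf x})$ onto the disc of radius $\epsilon^{-1/2}$.
- If the evaluation exceeds $T/\epsilon^2$ operations, stop it and put $Y(\mathbf x)=0$.

From $D$ independent copies, form
$$\mathbf Z(\mathbf x)=D^{-1/2}\big(\mathrm{Re}\,Y_j(\mathbf x),\ \mathrm{Im}\,Y_j(\mathbf x)\big)_{j\le D}\in\mathbb R^{2D}.$$

**Theorem 10.** *Let $\Omega\subseteq S^{d-1}$ and $0<\delta<1$, and suppose that*
$$D\ge\frac C{\epsilon^2}\Big(\min\Big\{\log|\Omega|,\ d\log\frac L\epsilon\Big\}+\log\frac2\delta\Big).$$
*With probability at least $1-\delta$,*
$$\sup_{\mathbf x,\mathbf y\in\Omega}\big|\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle-f(\langle\mathbf x,\mathbf y\rangle)\big|\le C\epsilon ,$$
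*and computing $\mathbf Z(\mathbf x)$ takes $O(DT)$ operations for every $\mathbf x\in\Omega$.*

*Proof.* Rounding moves a point by an angle $O(\epsilon/L)$. By a volume count, it takes at most $(CL/\epsilon)^d$ values. The truncation $f_L=\sum_{\ell\le L}c_\ell P^d_\ell$ is within $\epsilon$ of $f$. Also, $f_L(\cos\gamma)$ is a trigonometric polynomial of degree at most $L$ bounded by one, so it is $L$-Lipschitz in $\gamma$. It thus suffices to approximate $f_L$ at pairs of rounded points.

Fix such a pair, condition on $\ell\le L$, and let $X,X'$ be the two exact values of $F$. We track the effect of the three modifications on $\mathbb EX\overline{X'}$.

- Clipping matters only when $\max(|X|,|X'|)^2>1/\epsilon$. It changes the expectation by at most $\epsilon\,\mathbb E\max(|X|,|X'|)^4\le6\epsilon$.
- Clipping is $1$-Lipschitz, so replacing $F$ by $\tilde F$ changes each clipped value by at most $\epsilon$ in $L_2$. The expectation changes by $O(\epsilon)$. The change in each value has modulus at most $2\epsilon^{-1/2}$, and hence fourth moment at most $4\epsilon$. So the fourth moments remain $O(1)$.
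- By Markov's inequality, an evaluation is stopped with probability at most $\epsilon^2$. By Cauchy–Schwarz, stopping changes the expectation by $O(\epsilon)$.

Thus $\mathrm{Re}\,Y(\mathbf x)\overline{Y(\mathbf y)}$ has bias $O(\epsilon)$, variance $O(1)$ and modulus at most $1/\epsilon$. By Bernstein's inequality, the average of $D$ copies is within $\epsilon$ of its mean, except with probability $2e^{-cD\epsilon^2}$.

At a fixed rounded point, the $D$ evaluation times are independent, lie in $[0,T/\epsilon^2]$, and have mean at most $T$. Their sum exceeds $2DT$ with probability at most $e^{-cD\epsilon^2}$. A union bound over the rounded points of $\Omega$ and their pairs completes the proof. □

By (1), if $d\ge3$ and $f$ is Hölder continuous at $1$, then one can take $\log L=O(\log(1/\epsilon))$, with a constant depending only on the Hölder parameters. In general, the dimension in Theorem 10 is nearly the best possible. The argument below follows the one used by Chen and Phillips (2017) for the Gaussian kernel.

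**Proposition 11.** *Let $d\ge3$, $\epsilon<1/8$ and $L\ge C\epsilon^{-4}$. Every feature map that approximates $P^d_L$ uniformly within $\epsilon$ has dimension at least $c\,d\log L/(\epsilon^2\log(1/\epsilon))$.*

*Proof.* Choose $N\ge(cL^{1/4})^{d-1}$ points with pairwise angles in $[2L^{-1/4},\pi/2]$. By Fact 1.2, the kernel between any two of them has modulus at most $\mathbb E\,e^{-\sqrt L(1-u^2)/2}$. Projecting $S^{d-2}$ onto two coordinates shows that $1-u^2\ge\sin^2\phi$ for a uniform angle $\phi$. The expectation is therefore $O(L^{-1/4})$, which is at most $\epsilon$.

The Gram matrix of the features thus has diagonal entries at least $1/2$, and off-diagonal entries of modulus at most $a=2\epsilon$. When $1/(2\sqrt N)\le a<1/4$, as here, every such matrix has rank at least $c\log N/(a^2\log(1/a))$ (Alon, 2009). □

### 4.2 An Alternative Feature Map

Kernel regression and kernel PCA call for relative error on linear combinations of feature vectors. We can provide this if the cost is allowed to be polynomial in the degree. Iterating the addition theorem writes the exact feature vector as a tensor train of rank $L+1$. Such vectors can be compressed one factor at a time by Gaussian matrices (Ahle et al., 2020; Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026). We include the short analysis.

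**Theorem 12.** *Let $f=\sum_{\ell\le L}c_\ell P^d_\ell$ with $c_\ell\ge0$. There is an exact feature map $\Psi$ for $f$ with the following property. For $\epsilon,\delta\in(0,1)$ and $D\ge C\epsilon^{-2}\log(2/\delta)$, there is a random linear map $\Pi$ into $\mathbb R^D$ such that every vector $v$ of the feature space satisfies*
$$\mathbb P\Big[\big|\|\Pi v\|^2-\|v\|^2\big|>\epsilon\|v\|^2\Big]\le\delta .$$
*The map $\mathbf Z=\Pi\Psi$ can be sampled and evaluated in $\mathrm{poly}(d,L,D)$ operations.*

*Proof.* For $\ell\le L$, put $\Psi^2_\ell(\cos\phi,\sin\phi)=\mathbf e_\ell\otimes(\cos\ell\phi,\sin\ell\phi)$. For $3\le j\le d$, put
$$\Psi^j_\ell(\cos\theta,\mathbf x'\sin\theta)=\mathbf e_\ell\otimes\sum_{m\le\ell}\sqrt{h^{j-1}_m/h^j_\ell}\;A^j_{\ell m}(\theta)\,\Psi^{j-1}_m(\mathbf x').$$
Different degrees are orthogonal. By induction and the addition theorem, $\Psi^j_\ell$ is a feature map for $P^j_\ell$. Take $\Psi=\sum\sqrt{c_\ell}\,\Psi^d_\ell$.

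Let $k=dD$. Let $\mathbf G_2,\dots,\mathbf G_d$ be independent matrices with $k$ rows and independent $N(0,1/k)$ entries. Let $\mathbf G$ be a further independent $D\times k$ matrix with $N(0,1/D)$ entries. Define
$$\Pi_2=\mathbf G_2,\qquad\Pi_j=\mathbf G_j(I_{L+1}\otimes\Pi_{j-1}),\qquad\Pi=\mathbf G\,\Pi_d .$$
The $L+1$ vectors $\Pi_j\Psi^j_\ell\in\mathbb R^k$ are computed in polynomial time from the vectors $\Pi_{j-1}\Psi^{j-1}_m$. The coefficients $A^j_{\ell m}$ come from the three-term recurrence.

The map $\Pi_d$ is a composition of $d-1$ maps of the form $I\otimes\mathbf G_j$. By the singular value decomposition of its input, each multiplies the squared norm by a factor $X$ that is conditionally a convex combination of $\chi^2_k/k$ variables. For integers $s$ with $1\le|s|\le k/4$, Jensen's inequality gives
$$\mathbb EX^s\le\mathbb E(\chi^2_k/k)^s\le e^{4s^2/k}.$$
The same bound holds for $\mathbf G$ with $D$ in place of $k$. Hence $\mathbb E(\|\Pi v\|^2/\|v\|^2)^s\le e^{8s^2/D}$ for $v\neq0$ and $1\le|s|\le D/4$. Markov's inequality with $s=\pm\lceil c\epsilon D\rceil$ finishes the proof. □

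**Corollary 13.** *Let $\mathbf K$ be the Gram matrix of such an $f$ on $N$ points, let $\lambda>0$, and let $s\ge\max\{1,\mathrm{tr}\,\mathbf K(\mathbf K+\lambda I)^{-1}\}$. If $D\ge C\epsilon^{-2}(s+\log(N/\delta))$, then with probability at least $1-\delta$ the Gram matrix $\hat{\mathbf K}$ of $\mathbf Z$ satisfies*
$$(1-\epsilon)(\mathbf K+\lambda I)\preceq\hat{\mathbf K}+\lambda I\preceq(1+\epsilon)(\mathbf K+\lambda I).$$

*Proof.* Put $W=[\Psi(\mathbf x_1),\dots,\Psi(\mathbf x_N)](\mathbf K+\lambda I)^{-1/2}$. Then $\|W\|\le1$ and $\|W\|_F^2\le s$. Order its left singular vectors by decreasing singular value, and split them into blocks $U_i$ of size $\lceil s\rceil$. If $\beta_i$ is the largest singular value in block $i$, then $\sum\beta_i^2\le2$.

Apply Theorem 12 to a net of $e^{O(s)}$ unit vectors in the span of each of the at most $N^2$ pairs of blocks. With probability $1-\delta$, this gives $\|U_i^\top(\Pi^\top\Pi-I)U_j\|\le\epsilon/2$ for all $i,j$. By Cauchy–Schwarz,
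$$\|W^\top(\Pi^\top\Pi-I)W\|\le\frac\epsilon2\sum_i\beta_i^2\le\epsilon ,$$
which is equivalent to the claim. □

An infinite expansion can first be truncated at a degree $L$ with $\sum_{\ell>L}c_\ell\le\epsilon\lambda/N$. This changes $\mathbf K$ by at most $\epsilon\lambda$ in norm. In contrast with Han et al. (2022), the dimensions $h^d_\ell$ enter neither the feature count nor the running time.

## 5 Generalizing to Kernels on Matrix Groups

Let $\mathcal G$ be $SU(d)$, $SO(d)$ with $d\ge3$, or the compact symplectic group in $U(d)$. A kernel on $\mathcal G$ is *bi-invariant* if it is unchanged when both arguments are multiplied by the same element, on the left or on the right. The matrix dot product kernels $f(\mathrm{tr}\,h^*g)$ are examples, as are the heat and Matérn kernels.

The normalized continuous positive definite bi-invariant kernels are exactly the mixtures of the kernels $\chi(h^{-1}g)/\chi(1)$, where $\chi$ is an irreducible character (see Azangulov et al., 2024). It therefore suffices to treat one character. Its *degree* $\ell$ is the number of columns in its Young diagram.

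On the sphere, a random complex structure reduced the kernel to a product of inner products. On a group, a random highest weight vector reduces it to a product of determinants. We sketch these by random determinants, in the spirit of Godsil and Gutman (1981).

**Theorem 14.** *For every irreducible character $\chi$ of $\mathcal G$ of degree $\ell$, there is a random function $F$ on $\mathcal G$, sampled and evaluated exactly in $\mathrm{poly}(d,\ell)$ operations, such that*
$$\mathbb E\,F(g)\overline{F(h)}=\frac{\chi(h^{-1}g)}{\chi(1)},\qquad\mathbb E|F(g)|^4\le3 .$$

*Proof.* For $\ell=0$, take a uniform phase. Otherwise let $k_1,\dots,k_\ell$ be the column lengths. Let $\mathbf w_1,\mathbf w_2,\dots$ be the standard orthonormal weight vectors of $\mathbb C^d$, in decreasing order of weight. For $SO(2r)$, if the highest weight of $\chi$ has a negative last coordinate, replace $\mathbf w_r$ by its conjugate.

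Let $\sigma$ be the representation of $\mathcal G$ on $\bigotimes_j\Lambda^{k_j}\mathbb C^d$. The unit vector
$$v=\bigotimes_{j=1}^\ell(\mathbf w_1\wedge\dots\wedge\mathbf w_{k_j})$$
is a highest weight vector, and it generates an irreducible subrepresentation with character $\chi$ (Fulton and Harris, 1991). For Haar random $u\in\mathcal G$, Schur's lemma gives
$$\mathbb E\,\langle\sigma(gu)v,\sigma(hu)v\rangle=\chi(h^{-1}g)/\chi(1).$$

To sketch $\Lambda^k\mathbb C^d$, draw a $k\times d$ standard complex Gaussian matrix $\mathbf G$ and use
$$\mathbf x_1\wedge\dots\wedge\mathbf x_k\mapsto\det\big(\mathbf G[\mathbf x_1,\dots,\mathbf x_k]\big)/\sqrt{k!}\,.$$
The maximal minors of $\mathbf G$, divided by $\sqrt{k!}$, are orthonormal random variables. So this is a sketch, by the Cauchy–Binet formula.

If the $\mathbf x_i$ are orthonormal, then $\mathbf G[\mathbf x_1,\dots,\mathbf x_k]$ is a standard complex Gaussian matrix. By Gram–Schmidt, the squared modulus of its determinant is a product of independent Gamma variables of shapes $1,\dots,k$. The fourth moment of the sketch at this vector is therefore
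$$\prod_{j=1}^k\frac{j(j+1)}{j^2}=k+1 .$$

Combine these sketches by Lemma 4 with $\kappa=d+1$ to obtain $S$, and put $F_0(g)=S(\sigma(gu)v)$. This has the required covariance. Given $u$, the vector $\sigma(gu)v$ is a product of wedges of orthonormal vectors. Taking $\mathcal V_j$ to be the line spanned by its $j$th factor gives $\mathbb E|F_0(g)|^4\le3(d+1)$. By (3), the normalized sum of $3(d+1)$ independent copies has fourth moment at most $3$.

Haar elements of these groups are sampled in polynomial time (Mezzadri, 2007), and one evaluation uses $O(d^3\ell^2)$ determinants of order at most $d$. □

Clipping as in Section 4.1 now approximates any normalized continuous positive definite bi-invariant kernel on $N$ group elements, to within $O(\epsilon)$, with $O(\epsilon^{-2}\log(2N/\delta))$ complex features. We do not know whether the dependence on the degree in Theorems 12 and 14 can be made polylogarithmic, as it is in Theorem 9.
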